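\documentclass[amsmath,amsfonts,amssymb]{revtex4}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\sgn}{{\rm sgn}}
\newcommand{\Ent}{{\rm Ent}}
\newcommand{\ba}{{\bf a}}
\newcommand{\bg}{{\bf g}}
\newcommand{\br}{{\bf r}}
\newcommand{\bt}{\bar\tau}

\begin{document}
\title{Power Laws and Their Limit in the Low-Temperature Replica Plaquette Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how fast the energy can rise from its ground state value in the paramagnetic plaquette approximation of the Replica Cluster Variational Method. We consider the zero-field Edwards-Anderson model on the triangular, square and hexagonal lattices, with bounded symmetric integer couplings. The approximation was expected to give only activated behaviour. We prove that $e(T)-e(0)\le C\rho^2T^3$, where $\rho$ is the largest probability of a single value of the coupling and $C$ is an absolute constant. The bound is attained, up to a constant, by couplings uniform on $\{-M,\dots,M\}$ at all temperatures between a multiple of $M^{-1/3}$ and $1$, hence far below the level spacing. For these couplings the approximation gives a zero-temperature entropy $O(M^{-8/3})$, while the true entropy on the square lattice is at least of order $1/M$.

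A power law can also persist down to zero temperature. On the hexagonal lattice with diluted $\pm1$ couplings there is a bond concentration at which $e(T)-e(0)$ is of order $T^{12}$. These energy laws hold exactly for a dual spin model on regular graphs of diverging girth.
\end{abstract}

\maketitle

\section{Introduction}

The low-temperature specific heat of two-dimensional spin glasses with discrete couplings has a long history. Wang and Swendsen \cite{WS} proposed the activated law $e^{-2/T}$ for the $\pm J$ model, and exact partition functions of finite samples supported it \cite{LGMMR}. Later work points to a power law \cite{JLMM}, with $c_V\sim T^3$ according to the droplet analysis of Ref.~\cite{THM}.

Rizzo, Lage-Castellanos, Mulet and Ricci-Tersenghi \cite{RLMR} addressed the question with their Replica Cluster Variational Method (CVM). The paramagnetic solution of the plaquette approximation gave them $c_V\propto T^{-2}e^{-2/T}$ on the three regular planar lattices. They also argued that a mean-field approximation of this kind cannot produce a power law. In this paper we show that it can, and we bound how large the power law can be.

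The main idea is to round the cavity fields to half-integers at a movable threshold. This writes the energy exactly as a zero-temperature potential plus a thermal correction. The terms of the correction that involve only two fields cancel, so that three fields must lie within $O(T)$ of the threshold. This is the origin of the bound $T^3$. In the other direction, near-ties between fields push them away from the integers. When the potential is flat enough, the fields fill the gaps between the integers and a power law appears.

The paramagnetic equations are known to be Belief Propagation on the dual lattice \cite{dual}. We know of no earlier rigorous analysis of their averaged form at low temperature. The closest work concerns matchings in random graphs, where a bifurcation of the zero-temperature cavity equations marks the Karp-Sipser transition \cite{KS,ZM} and a variational principle selects the solution \cite{BLS}. Coste and Salez \cite{CS} showed that a first moment diverges at such a marginal point, without determining the singularity there. The first step of our Lemma \ref{tail} is an argument of the same type. We also use two known devices: the concavity of a Bethe entropy, found for matchings by Vontobel \cite{Von}, and the coupling of two solutions of a distributional equation \cite{AB}.

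In section \ref{para} we recall the equations, state the results and show that the solution is unique. In section \ref{upper} we prove the upper bound, and in section \ref{many} we show that it is attained. Section \ref{hex} treats the diluted hexagonal lattice, whose zero-temperature equations are solved in appendix \ref{zero}. In appendix \ref{real} we give a model for which the approximation is exact. The last section discusses what is left open.

\section{The paramagnetic phase}
\label{para}

\subsection{Equations and main results}

The couplings $J$ are independent, symmetric and integer, with $|J|\le M$, and we set $\rho=\max_n\Pr(J=n)$. A plaquette has $z\in\{3,4,6\}$ sides, and $d=z-1$. We measure fields in units of $T/2$ and put $L=2/T$, $\ell=L/2$. The paramagnetic equation of Ref.~\cite{RLMR} reads
\begin{equation}
U\stackrel{\rm d}{=}\hat U(K_1,\dots,K_d),\qquad
\tanh\frac{\hat U}2=\prod_{i=1}^d\tanh\frac{K_i}2 ,
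\label{rde}
\end{equation}
where the $K_i=LJ_i+U_i$ are independent copies of $K=LJ+U$, with $J$ independent of $U$. By a solution we mean a symmetric law with finite mean.

The plaquette belief gives weight $\exp(\sum_{i\le z}K_i\tau_i/2)$ to the bond variables $\tau_i=\pm1$ with $\prod_i\tau_i=1$. Their means are $\bt_i=\tanh[(K_i+\hat U_i)/2]$, where $\hat U_i$ is computed from the $K_j$ with $j\ne i$. The CVM energy and entropy per bond are
\begin{equation}
e(T)=-\E J_1\bt_1,\qquad s(T)=\frac2z\E S,\qquad S=\Ent(\tau)-\frac12\sum_i\Ent(\tau_i),
\end{equation}
where $\Ent$ is the Shannon entropy.

\begin{theorem}\label{t1}
The limit $e_0=\lim_{T\to0}e(T)$ exists, and for all $T>0$
\[
0\le e(T)-e_0\le C\rho^2T^3 ,
\]
where $C$ is an absolute constant.
\end{theorem}

\begin{theorem}\label{t2}
Let $J$ be uniform on $\{-M,\dots,M\}$. There is an absolute constant $C$ such that
\begin{align*}
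e(T)-e_0&\ge C^{-1}\rho^2T^3 &&\text{for } CM^{-1/3}\le T\le1,\\
s(T)&\le C\rho^2(T^2+\rho^{2/3}) &&\text{for } 0<T\le1 .
\end{align*}
\end{theorem}

\begin{theorem}\label{t3}
Let $z=6$, $\Pr(J=1)=\Pr(J=-1)=p/2$ and $\Pr(J=0)=1-p$. There are $p_c\in(0.8,0.85)$ and $C$ such that, for $p=p_c$ and all small $T$,
\[
C^{-1}T^{12}\le e(T)-e_0\le CT^{12}.
\]
\end{theorem}

Throughout, $\lesssim$ and $O(\cdot)$ hide absolute constants, and $|\cdot|$ applied to a sequence is the $\ell^1$ norm.

Two elementary facts will be used repeatedly. First, $\bt_1$ is symmetric in the two independent messages $U_1$ and $\hat U_1$, so these can be exchanged inside averages. Second, let $k_1\le k_2\le\dots$ be the moduli of the arguments of $\hat U$. Then $e^{-|\hat U|}=\tanh\sum_i{\rm arctanh}\,e^{-k_i}$, which gives
\begin{equation}
-\ln\sum_ie^{-k_i}\le|\hat U|\le k_1,\qquad k_1-|\hat U|\le\min(\ln d,\;de^{k_1-k_2}).
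\label{soft}
\end{equation}
Put $\omega(x)=\ln(1+e^{-|x|})$. The two smallest arguments alone would give
\begin{equation}
|\hat U|=k_1-\omega(k_2-k_1)+\omega(k_1+k_2),
\label{two}
\end{equation}
and the others lower this value by at most $de^{k_1-k_3}$.

\subsection{Uniqueness and thermodynamic stability}

\begin{lemma}\label{thermo}
Equation (\ref{rde}) has exactly one solution. It satisfies $\E|U|\le5ML$ and $s\ge0$. For $T'<T$,
\begin{equation}
0\le T'[s(T)-s(T')]\le e(T)-e(T')\le T[s(T)-s(T')].
\label{tds}
\end{equation}
\end{lemma}

\begin{proof}
Apply the recursion to any symmetric law of finite mean, and let $b=\Pr(|U|<ML)$. Then $\E|U|\le\E|K|\le\E|U|+bML$, and
\[
\E|\hat U|\le\E|K|-\tfrac12\E\big||K_1|-|K_2|\big|\le\E|K|-\tfrac12b(\E|K|-2ML).
\]
Hence $\E|\hat U|\le\max(\E|U|,5ML)$. The laws with $\E|U|\le5ML$ thus form an invariant compact convex set, and the Schauder-Tychonoff theorem gives a solution.

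Now regard $S$ as a function of $\bt$. Its gradient is $-(K_i-\hat U_i)/4$. Its Hessian is $-\Sigma^{-1}+\frac12({\rm diag}\,\Sigma)^{-1}$, where $\Sigma$ is the covariance of $\tau$. With $\kappa_j=-\ln\tanh(|K_j|/2)$,
\begin{equation}
\sum_{j\ne i}\frac{|\Sigma_{ij}|}{\Sigma_{ii}}=\sum_{j\ne i}\Big|\frac{\partial\hat U_i}{\partial K_j}\Big|
=\frac{\sum_{j\ne i}\sinh\kappa_j}{\sinh\sum_{j\ne i}\kappa_j}<1 .
\label{contr}
\end{equation}
The inequality is immediate when some $K_j$ vanishes. So $\Sigma<2\,{\rm diag}\,\Sigma$, and $S$ is strictly concave. It vanishes at the vertices of its domain, hence $S\ge0$.

Take solutions at temperatures $T$ and $T'$ and run both recursions with the same couplings. This map on their joint laws has a fixed point, again by compactness. We call it a joint solution. Exchanging the two pairs of messages on a bond gives $\E(K_i-\hat U_i)(\bt_i'-\bt_i)=L(e-e')$. By concavity $s'-s\le(e'-e)/T$, with equality only if $\bt'=\bt$ almost surely. This inequality and its counterpart with $T\leftrightarrow T'$ give (\ref{tds}). For $T=T'$ they give uniqueness.
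\end{proof}

Order the sides of a plaquette so that the $k_i=|K_i|$ increase. We call a bond broken if $\tau_i\ne\sgn K_i$, giving a random sign to $K_i=0$. The plaquette is frustrated if $\prod_i\sgn K_i=-1$. This has probability $1/2$, independently of the $k_i$. For $i\ge2$ we have $|\hat U_i|\le k_1$, so the probability $\pi_i$ that bond $i$ is broken satisfies
\begin{equation}
\pi_i\le\min(1/2,\,e^{k_1-k_i}).
\label{pi}
\end{equation}
Each of $\tau_1,\tau_2$ is determined by the other bonds. Therefore $S\le\frac12\sum_{i\ge3}\Ent(\tau_i)\lesssim e^{(k_1-k_3)/2}$, and
\begin{equation}
s(T)\lesssim\sup_x\Pr(x\le|K|\le x+1)^2 .
\label{sup}
\end{equation}

\section{An upper bound on the energy}
\label{upper}

\subsection{Rounded fields}

Let $A(x)=\Pr(|U|>x)$ and $G(x)=\Pr(|K|>x)$. At zero temperature $|\hat U|$ is the smallest modulus of its arguments, so $A=G^d$. The defect
\[
\phi(x)=G(x)^d-A(x)=\Pr\big(|\hat U|\le x<\min_{i\le d}|K_i|\big)
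\]
is the thermal flux of fields across $x$. Put $m_x=\E e^{-||K|-x|/6}$. By (\ref{soft}),
\begin{equation}
\phi(x)\lesssim m_x,\qquad\int\phi(x+t)e^{-|t|/3}dt\lesssim m_x^2 .
\label{flux}
\end{equation}

For $0<y<L$ the thresholds are the numbers $\theta=nL+y$ and $\theta=(n+1)L-y$, with $n\ge0$. We collect the values of $A$, $G$ and $\phi$ at these two families in the vectors
\[
\ba(y)=(a_n,b_n),\qquad\bg(y)=(g_n,h_n),\qquad\br(y)=(r^a_n,r^b_n)=\bg^d-\ba .
\]
We always discard the countably many $y$ for which a threshold is an atom of $|U|$ or $|K|$. Then $K=LJ+U$ gives $\bg=\bg^0+P\ba$, where $g^0_n=h^0_n=\Pr(|J|>n)$. The symmetric matrix $P$ has entries $\Pr(J=n-n')$ within each family and $-\Pr(J=n+n'+1)$ between the two. Its norm is at most $1$, and its row sums are $1-\bg^0$.

Let $D={\rm dist}(U,L\mathbb Z)={\rm dist}(K,L\mathbb Z)$ and $m(y)=\E e^{-|D-y|/6}$. For $L\ge2$ and $y\le\ell$,
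\begin{equation}
\sum_\theta m_\theta\lesssim m(y),\qquad m_\theta\lesssim\rho\,m(y).
\label{mass}
\end{equation}
The second bound follows by conditioning on $U$.

Put $\chi_\theta(x)=\sgn(x){\bf 1}(|x|>\theta)$. For $y<\ell$ the rounded field $U^0=\frac12\sum_\theta\chi_\theta(U)$ takes values in $\mathbb Z/2$, and the rounding of $K$ is $J+U^0$. The vector $\ba(y)$ lists the tails $\Pr(|U^0|>n)$ and $\Pr(|U^0|>n+\frac12)$. We define
\begin{align*}
W(\ba)&=\sum\Big(\bg-\ba+\bg\ba-\frac2z\bg^z\Big)=\sum\bg^0+\langle\ba,P\ba\rangle-\frac2z\sum\bg^z,\\
V(\ba)&=\sum\bg^0-2\langle\bg^0,\ba\rangle-\langle\ba,P\ba\rangle+\frac{2d}z\sum\ba^{z/d},
\end{align*}
where products and powers act on components. A direct computation gives
\begin{equation}
\nabla V=2(\ba^{1/d}-\bg),\qquad W(\ba)=V(\bg^d)+\langle\br,P\br\rangle .
\label{WV}
\end{equation}

\begin{lemma}\label{dual}
Let $V_0$ be the minimum of $V$ over the tail vectors of symmetric laws on $\mathbb Z/2$ with $\E|U^0|\le5M+1$. It is attained at a solution of $\ba=\bg^d$, and $e(T)\ge-V_0/2$ for all $T$.
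\end{lemma}

\begin{proof}
The set is convex and compact. On it $a_n\le(5M+1)/n$, so $V$ is continuous. The set is invariant under $\ba\mapsto\bg^d$, as in Lemma \ref{thermo}. By (\ref{WV}) the derivative of $V$ in the direction $\bg^d-\ba$ is negative unless $\ba=\bg^d$. This proves the first claim.

Form a joint solution of this zero-temperature law and the law at temperature $T$. Exchanging messages,
\[
-e=\frac1z\E\sum_i(K_i^0-\hat U^0_i)\bt_i\le\frac1z\E\max_\tau\sum_i(K^0_i-\hat U_i^0)\tau_i .
\]
Order the $k_i=|K^0_i|$ and put $u_i=|\hat U^0_i|$, so that $u_1=k_2$ and $u_i=k_1$ for $i\ge2$. The maximum is $\sum(k_i-u_i)$ on an unfrustrated plaquette and $\sum(k_i+u_i)-2(k_1+k_2)$ on a frustrated one. The right side therefore equals
\[
\frac1z\E\Big(\sum_ik_i-k_1-k_2\Big)=\frac12\sum\Big[\bg-\frac2z\bg^z-\bg^d(1-\bg)\Big]=\frac{V_0}2 .\qedhere
\]
\end{proof}

From now on $e_0=-V_0/2$. That it is the limit of $e(T)$ will follow from the upper bound.

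\subsection{The thermal correction}

Since $2J=\sum_\theta[\chi_\theta(K)-\chi_\theta(U)]$, exchanging messages gives
\begin{equation}
-2e=\sum_\theta\E\big[\chi_\theta(K_1)-\chi_\theta(\hat U_1)\big]\bt_1
=W(\ba(y))-\frac2z\sum_\theta\E\,\Theta(\theta).
\label{id}
\end{equation}
Here, with $\xi_i=\chi_\theta(K_i)+\chi_\theta(\hat U_i)$,
\[
\Theta(\theta)=\Big[\max_\tau\sum_i\chi_\theta(K_i)\tau_i-\sum_i\chi_\theta(K_i)\bt_i\Big]-\frac12\sum_i\big(|\xi_i|-\xi_i\bt_i\big).
\]
To check (\ref{id}), note that the maximum has mean $zG-G^z$ and that $\E|\xi_i|=G+A-GA$, all evaluated at $\theta$.

\begin{lemma}\label{three}
For every $x\geq0$, the integral of $\E\max(\Theta(\theta),0)$ over the $\theta>0$ with $|\theta-x|\le1$ is $O(m_x^3)$.
\end{lemma}

\begin{proof}
Order the $k_i$. It is enough to bound the integral before averaging by a multiple of $\exp(-\max_{i\le3}|k_i-x|)$. We have
\[
\Theta=2\sum_{k_i>\theta}\pi_i-2\cdot{\bf 1}(\text{frustrated},\,k_1>\theta)-\sum_i|\xi_i|\min(\pi_i,1-\pi_i).
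\]
Two given bonds are both broken with probability at most $e^{-k_i-k_j}$, as one sees by flipping both. We use this with (\ref{soft}) and (\ref{pi}) in five cases.

(a) If $\theta\ge k_2$, then $\Theta=\sum_{k_i>\theta}\pi_i$. Each term has $i\ge3$ and is at most $e^{k_1-k_i}$, with $k_1\le\theta<k_i$.

(b) If $\max(k_1,|\hat U_1|)\le\theta<k_2$, the same formula gives $\Theta\lesssim e^{k_1-k_2}$. These $\theta$ form an interval of length $O(e^{k_2-k_3})$.

(c) If $k_1\le\theta<|\hat U_1|$, let $n$ count the broken bonds with $i\ge2$. Then $\Theta$ is the mean of $n$ minus the probability that $n$ is odd. This is $O(e^{-k_2-k_3})$.

(d) If $\theta<k_1$ and the plaquette is frustrated, $\Theta$ is at most a multiple of the probability that three bonds are broken. This is again $O(e^{-k_2-k_3})$.

(e) If $\theta<k_1$ and the plaquette is unfrustrated, then $\Theta=\sum_i\pi_i{\bf 1}(|\hat U_i|\le\theta)$, which vanishes for $\theta<k_1-\ln d$. The terms with $i\ge3$ are at most $e^{k_1-k_3}$. Those with $i=1,2$ are supported on intervals of length $O(e^{k_1-k_3})$.
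\end{proof}

We now integrate (\ref{id}) over a unit interval of $y$ and use (\ref{WV}). By (\ref{flux}) the term $\langle\br,P\br\rangle$ also contributes $O(\sum_\theta m_\theta^3)$. With (\ref{mass}) we obtain, for $1\le y\le\ell$,
\begin{equation}
2(e-e_0)+\int_{y-1}^y\big[V(\bg(y')^d)-V_0\big]dy'\lesssim\rho^2m(y)^3 .
\label{key}
\end{equation}
Both terms on the left are non-negative.

Since $\int m\le12$, for $L\ge4$ some $y\in[1,\ell]$ has $m(y)\lesssim1/L$. This proves Theorem \ref{t1} for $T\le1/2$. For $T>1/2$, equations (\ref{tds}) and (\ref{sup}) give $e-e_0\le Ts\lesssim\rho^2T^3$, which completes the proof.

\section{Couplings with many values}
\label{many}

In this section we prove Theorem \ref{t2}. We have $\rho=1/(2M+1)$ and $L\ge2$. We may assume that $M$ is large. Indeed, for bounded $M$ the first range of temperatures is empty if $C$ is large, and the second claim follows from (\ref{sup}).

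\subsection{The fields spread between the integers}

Let $\lambda$ be the $L$-periodic measure obtained by summing the laws of $U+nL$ over $n\in\mathbb Z$.

\begin{lemma}\label{spread}
For every $y$, $\lambda([y,y+1])^2\lesssim L^{-2}+\rho^{2/3}$.
\end{lemma}

\begin{proof}
Let $F(x)=\Pr(U>x)$ and $H(x)=\Pr(K>x)$. Define ${\cal N}(h)=(2h)^d/2$ for $h\le1/2$, and ${\cal N}(1-h)=1-{\cal N}(h)$. Then
\begin{equation}
F(x)={\cal N}(H(x))-\tfrac12\sgn(x)\phi(|x|).
\label{FH}
\end{equation}
The function $\nu(x)=H(x-\ell)-H(x+\ell)$ is an average of indicators of intervals, multiplied by $\rho$. So it is at most $\rho$ and has total variation at most $2\rho$. It is also even.

Fix $y$ and put $x_j=y+jL$ and $\nu_j=\nu(x_j+\ell)$ for $j\in\mathbb Z$. Let $\Phi(y)=\sum_j\phi(|x_j|)$. By (\ref{flux}) and (\ref{mass}), the integral of $\Phi$ over a unit interval is $O(\rho)$. We will use twice that the sum of an odd integrable function over an arithmetic progression is bounded by its total variation.

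{\it A sum rule.} Let $U'$ be an independent copy of $U$. The indices of the cells $(x_j,x_{j+1}]$ that contain $K$ and $U'$ have a symmetric difference. Hence
\[
\sum_j\nu_j[F(x_j)+F(x_{j+1})]=1 .
\]
With ${\cal N}(H)$ in place of $F$, this sum is the trapezoidal rule for $2\int_0^1{\cal N}=1$. Its error is $\frac16\sum_j\nu_j^3{\cal N}''(H(x_j+\ell))+O(\rho^3)$. The function $\nu^3{\cal N}''(H)$ is odd and has total variation $O(\rho^3)$. So (\ref{FH}) gives
\begin{equation}
\sum_j\sgn(x_j)(\nu_{j-1}+\nu_j)\phi(|x_j|)=O(\rho^3).
\label{rule}
\end{equation}

{\it All cells have the same profile.} For real $t$ let $u_j=H(x_j)-H(x_j+t)$, so that $\sum_iu_i$ is the signed $\lambda$-mass between $y$ and $y+t$. Put $\delta_j=u_j-\nu_j\sum_iu_i$. We claim that
\begin{equation}
|\delta|\lesssim\epsilon:=(1+|t|)^2(\rho+\Phi(y))+\Phi(y+t).
\label{shape}
\end{equation}
Let $n_j={\cal N}'(H(x_j))$ and $B_{ij}=\Pr(J=i-j)n_j$. Let $f_j=F(x_j)-F(x_{j+1})$, which is $O(\rho)$ by (\ref{soft}). Linearizing (\ref{FH}) and convolving with the law of $J$ gives
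\[
|\delta-B\delta|\lesssim\epsilon,\qquad|f-B^{\rm T}f|\lesssim\rho+\Phi(y).
\]
The indices with $n_j\ge1/2$ form an interval $I$. Its length is of order $M$, because $\nu\le\rho$ and $\E|K|\le6ML$, and we have $\sum_If_j\gtrsim1$. A bounded power $B^k$ therefore has entries $\gtrsim\rho$ on $I\times I$.

Write $\delta=\delta^+-\delta^-$ in positive and negative parts. Since $\sup_j|\delta_j|\lesssim\rho(1+|t|)$, the two approximate eigenvalue equations give
\[
\rho\min_\pm\sum_I\delta_j^\pm\lesssim\sum_jf_j\Big[(B^k\delta^++B^k\delta^-)_j-|(B^k\delta)_j|\Big]\lesssim\rho\epsilon .
\]
Also $|\delta^\pm|\le d\sum_I\delta_j^\pm+\frac12|\delta^\pm|+O(\epsilon)$, and $|\delta^+|=|\delta^-|$. This proves (\ref{shape}).

{\it The pressure is nearly constant.} Fix a smooth $\psi$ with ${\bf 1}_{[-2,2]}\le\psi\le{\bf 1}_{[-3,3]}$. For $t\le t'$ and $\omega=\omega(t'-t)$, consider the trapezoid that rises from $0$ with slope $1$ on $[t-\omega,t]$ and falls back on $[t',t'+\omega]$. Let $\Psi(t,t')$ be its integral against $\psi$. Let $\Psi_-$ and $\Psi_+$ be the integrals of $\psi$ over the rising and the falling interval. We extend the three kernels symmetrically. They and their first derivatives are $O(e^{-(|t|+|t'|)/2})$. Define
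\[
\Pi(y)=\iint\Psi\,\lambda(y+dt)\lambda(y+dt'),\quad\text{so that}\quad
\Pi'(y)=\iint(\Psi_--\Psi_+)\,\lambda(y+dt)\lambda(y+dt').
\]
Keeping the two smallest inputs as in (\ref{two}), we find for $\pm x_j>0$
\[
\int\psi(t)\phi(|x_j+t|)dt=2d(d-1)G(|x_j|)^{d-2}\,\E\Psi_\mp(K_1-x_j,K_2-x_j)+{\rm err}_j .
\]
The third input and the variation of $G$ contribute $O(m_{|x_j|}^3)$ to the error. The last term of (\ref{two}), and the inputs of the wrong sign, contribute $O(\rho^2e^{-|x_j|/4})$. So $\sum_j|{\rm err}_j|\lesssim\rho^2$.

Now integrate (\ref{rule}), taken at $y+t$, against $\psi(t)$. Freezing the factors $\sgn(x_j)(\nu_{j-1}+\nu_j)$ at $t=0$ costs $O(\rho^3)$, because their total variation is $O(\rho)$. Then replace the law of $K-x_j$ by $\nu_j\lambda(y+dt)$, one variable at a time, integrating by parts and using (\ref{shape}). The result is
\[
\iint(C_+\Psi_--C_-\Psi_+)\,\lambda(y+dt)\lambda(y+dt')=O\big(\rho^2(\rho+\Phi(y))\big),
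\]
where $C_\pm=\sum_{\pm x_j>0}(\nu_{j-1}+\nu_j)\nu_j^2G(|x_j|)^{d-2}$. H\"older's inequality gives $C_\pm\gtrsim\rho^2$, and the remark on odd functions gives $C_+-C_-=O(\rho^3)$. Hence $|\Pi'|\lesssim\rho+\Phi$, and
\[
|\Pi(y)-\Pi(y')|\lesssim\rho(1+|y-y'|).
\]
The decay of $\Psi$ gives $\int_0^L\sqrt\Pi\,dy\lesssim1$. Let $\Pi_*=\max\Pi$. It follows that either $\Pi_*\lesssim\rho$ or $\sqrt{\Pi_*}\min(L,\Pi_*/\rho)\lesssim1$. So $\Pi_*\lesssim L^{-2}+\rho^{2/3}$. Finally $\lambda([y,y+1])^2\lesssim\Pi(y)$.
\end{proof}

\subsection{Entropy and energy}

The law of $K$ is at most $\rho\lambda$. So Lemma \ref{spread} and (\ref{sup}) prove the entropy bound of Theorem \ref{t2}.

For a lower bound on $s$, take a frustrated plaquette with $k_1\ge R$, $k_3-k_1\le1/R$, and $k_i\ge k_3+R$ for $i>3$. If $R$ is a large constant, the belief is close to uniform on three states, and $S$ is close to $\ln(2/\sqrt3)>0$. Divide the range between the first quartile and the median of $|K|$ into $O(ML)$ cells of length $1/R$. For large $M$ this range lies above $R$, and $|K|$ exceeds its upper end by $R$ with probability at least $1/4$. By H\"older's inequality three inputs fall in a common cell with probability $\gtrsim(ML)^{-2}$. Since $S\ge0$ always, we get $s(T)\gtrsim\rho^2T^2$.

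By (\ref{tds}), $e(T)-e_0\ge\kappa T[s(T)-s(\kappa T)]$ for $0<\kappa<1$. Choose $\kappa$ small and then $C$ large. For $CM^{-1/3}\le T\le1$ the bracket is $\gtrsim\rho^2T^2$. This proves Theorem \ref{t2}.

The actual model has much more entropy. On the square lattice, suppose that the eight bonds of the ring around a site lie in $[M/2,M]$. Suppose also that the sixteen other bonds touching the ring have modulus at most $M/100$, and that the four inner ones add up to zero. This event has probability $\gtrsim1/M$. The ring is then aligned in every ground state and the central spin is free. So the true ground state entropy per bond is $\gtrsim1/M$, against $O(M^{-8/3})$ for the approximation. The underestimate of the entropy noted in Ref.~\cite{RLMR} for $\pm J$ couplings can thus be by an arbitrarily large factor.

\section{The diluted hexagonal lattice}
\label{hex}

\subsection{The critical concentration and the upper bound}

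We now prove Theorem \ref{t3}, with $L$ large. Put $c=p/2$ and $q=1-p$. On the vectors $(x,\mp x)$ the matrix $P$ acts as $P_\pm$, where
\[
(P_\pm x)_0=(q\pm c)x_0+cx_1,\qquad(P_\pm x)_n=qx_n+c(x_{n-1}+x_{n+1})\quad(n\ge1).
\]
For $x\ge L$ we have $A(x)\le[(1+A(x))/2]^5$, so $A(x)\le0.04$ or $A(x)=1$. The second case forces $A(x+L)=1$ and hence $|U|=\infty$. Thus $a_n,b_n\le0.04$ for $n\ge1$. The same holds for $\bg^5$ and for the zero-temperature solutions. The next lemma is proved in appendix \ref{zero}.

\begin{lemma}\label{crit}
For some $p_c\in(0.8,0.85)$ there is a zero-temperature solution $\ba^*$, with $a^*_n=b^*_n=\gamma_n^5$ and $0<\gamma_n<1$, that has the following properties.
\begin{itemize}
\item[(i)] For summable vectors with entries in $[0,1]$ and $a_n,b_n\le0.04$ for $n\ge1$, put $\Delta=|a_0-a_0^*|+|b_0-a_0^*|$. Then $V(\ba)-V(\ba^*)\gtrsim\Delta^4$ and $|\ba-\ba^*|\lesssim\Delta+|\br|$. In particular $V(\ba^*)=V_0$.
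\item[(ii)] Let $N={\rm diag}(5\gamma_n^4)$, a compact operator on $\ell^1$. Then $1-NP_-$ is invertible. The kernel of $1-NP_+$ is spanned by a positive vector $w$, which we normalize by $|w|=1$.
\end{itemize}
\end{lemma}

Fix $p=p_c$ and let $\Lambda(y)=\Pr(D>y)$. For $0<y<\ell$ this equals $\sum_n(a_n-b_n)$. By (\ref{key}), (\ref{flux}) and (i), some $y'\in[y-1,y]$ has $|\ba(y')-\ba^*|\lesssim m(y)^{3/4}$. Since $|\ba(y)-\ba(y')|\lesssim m(y)$, we obtain for $1\le y\le\ell$
\begin{equation}
|\ba(y)-\ba^*|\lesssim m(y)^{3/4},\qquad e-e_0+\Lambda(y)^4\lesssim m(y)^3 .
\label{key2}
\end{equation}
The function $X(y)=\int_y^\infty m$ is comparable to $\Lambda(y)+m(y)$. Hence $-X'\gtrsim(e-e_0+X^4)^{1/3}$ on $[1,\ell]$. Integration gives
\[
\ell-1\lesssim\int_0^\infty\frac{dX}{(e-e_0+X^4)^{1/3}}\lesssim(e-e_0)^{-1/12},
\]
which is the upper bound of Theorem \ref{t3}. The same inequality gives
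\begin{equation}
\Lambda(y)+m(y)\lesssim y^{-3}\qquad(1\le y\le\ell).
\label{decay}
\end{equation}

Thus $\ba(y)$ is close to $\ba^*$ on $[t_0-1,L-t_0+1]$ if $t_0$ is a large constant. From here on we continue $\Lambda$ beyond $\ell$ by $\Lambda(L-y)=-\Lambda(y)$. Expand $\ba=\bg^5-\br$ around $\ba^*$ and write $\xi=a+b-2a^*$. We get
\begin{align*}
(1-NP_-)\xi&=O(|\xi|^2+\Lambda^2+|\br|),\\
(1-NP_+)(a-b)&=r^b-r^a+O(|\Lambda||\xi|+|\Lambda|^3).
\end{align*}
The positive vector $\tilde w=P_+w$ is a left null vector of $1-NP_+$. So (ii) gives, on this range of $y$,
\begin{gather}
\ba(y)=\ba^*+\tfrac12\Lambda(y)(w,-w)+O(\Lambda^2+|\br|),\label{LS1}\\
\langle\tilde w,r^b-r^a\rangle=O(|\Lambda|^3+|\Lambda||\br|).\label{LS2}
\end{gather}

\subsection{The tail of the evanescent fields}

\begin{lemma}\label{tail}
$m(\ell)\gtrsim L^{-4}$.
\end{lemma}

\begin{proof}
Call an integer $t<\ell$ good if $\Lambda(t-j)\le e^{3j/2}\Lambda(t)$ for all integers $j\ge0$. Since $\Lambda(-1)=1$, a good $t\geq0$ has $\Lambda(t)\ge e^{-3(t+1)/2}$.

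{\it There is a good $t\ge t_0$ bounded independently of $L$.} Suppose not. Along some sequence $L\to\infty$ we then have $\Lambda(t)\lesssim e^{-3t/2}$ on growing intervals. Write $U=nL+\epsilon$ with $|\epsilon|\le\ell$ and take a limit law of $(n,\epsilon)$. It has $\E e^{|\epsilon|}<\infty$. By (\ref{key2}) it also has $\Pr(|n+J|>j)=\gamma_j$.

Put $X_j=\E[e^\epsilon;n=j]$ for $j\in\mathbb Z$, and let $P_J$ be convolution with the law of $J$. Extend $\gamma$, $N$ and $w$ to $\mathbb Z$ by the reflection $j\mapsto-j-1$, so that $w=NP_Jw$. The limit of (\ref{rde}) gives
\[
X\ge NP_JX .
\]
For $j<0$ this is an equality, since $e^{-|\hat U|}$ becomes the sum of the $e^{-|K_i|}$. For $j\ge0$ it follows by keeping the event that a single input has the lowest level $|n+J|$. It is strict for $j=0$. Pairing with $P_Jw$ gives $\langle P_Jw,X\rangle>\langle P_Jw,X\rangle$, which is absurd.

{\it Slow decay at a good point.} Let $t\in[t_0,\ell-5]$ be good, and put $\Lambda=\Lambda(t)$ and $\mu=\Lambda^{4/3}+m(\ell)$. We claim that
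\begin{equation}
\Lambda(t)-\Lambda(t+1)\lesssim\mu .
\label{slow}
\end{equation}
By (\ref{soft}) and goodness,
\begin{equation}
\int_{t-1}^\ell|\br|\,dy\lesssim\Lambda(t-3)\sum_{j\ge0}e^{-j}\Lambda(t-3-j)\lesssim\Lambda^{5/3}.
\label{I}
\end{equation}
Every interval of length $0.1$ in $[t-1,\ell]$ thus contains points with $|\br|\lesssim\Lambda^{5/3}$. We call them regular.

Let $R=\Lambda^{-1/3}$. If $t+2R\le\ell$, then $\int_{t+R}^{t+2R}m\lesssim\Lambda$, so $m\lesssim\mu$ at some point of that interval. Otherwise we use the point $\ell$. In both cases there is a regular $y_1\in[t+4,\min(t+2R,\ell)]$ with $m(y_1)\lesssim\mu$. Take any regular $y_0\in[t-1,t+2]$.

Let $\nu^a_n$ and $\nu_n^b$ be the laws of $|K|-nL$ and $(n+1)L-|K|$, restricted to $(y_0,y_1]$. Their total mass is $O(\Lambda)$. Put $\Omega(\nu)=\iint\omega(x-x')\,d\nu\,d\nu$ and
\[
Q_n=\iint\big[y_0-\min(x,x')+\omega(x-x')\big]_+d\nu^a_n\,d\nu_n^a .
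\]
Up to errors whose sum over $n$ is $O(\mu^2)$,
\begin{equation}
\int_{y_0}^{y_1}r^a_n\le10\,g_n(y_1)^3[\Omega(\nu_n^a)-Q_n],\qquad
\int_{y_0}^{y_1}r^b_n\ge10\,g_n(y_1)^3\,\Omega(\nu_n^b).
\label{pairs}
\end{equation}

For the first bound, replace $|\hat U|$ by its lower bound in (\ref{soft}). All inputs must exceed $nL+y_0$. Sending those above $nL+y_1$ to infinity changes the integral by $O(m^2_{nL+y_1})$. A single remaining input then contributes nothing, two give the stated term, and three or more give $O(\Lambda^3)$ in total.

For the second bound, keep the event that two inputs lie in the range of $\nu^b_n$ and three exceed $(n+1)L-y_0$, and use (\ref{two}). Cutting the flux at $y_1$ costs $O(m(y_1)^2)$ in total. The last term of (\ref{two}) costs $O(e^{-L})$. Replacing $h_n(y_0)$ by $g_n(y_1)$ costs $O(\Lambda^3)$.

Next, $\nu_n^a-\nu_n^b=-d(g_n+h_n)$, and $|g+h-2\gamma|\lesssim\Lambda^2+|\br|$ by (\ref{LS1}). The functions $\omega*(\nu_n^a+\nu^b_n)$ and their derivatives are bounded by a common function whose supremum and integral are $O(\Lambda)$. Integration by parts and (\ref{I}) give
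\[
\sum_n|\Omega(\nu^a_n)-\Omega(\nu_n^b)|\lesssim\Lambda^{8/3}.
\]
On the other hand (\ref{LS2}) gives $\int_{y_0}^{y_1}\langle\tilde w,r^b-r^a\rangle\lesssim R\Lambda^3+\Lambda^{8/3}\lesssim\mu^2$. Inserting (\ref{pairs}) we find $Q_0\lesssim\mu^2$.

If $x,x'\le y_0+1/2$, the integrand of $Q_0$ is at least $\ln2-1/2$. So $\Pr(y_0<|K|\le y_0+1/2)\lesssim\mu$. Varying $y_0$, we get $G(t-0.9)-G(t+2)\lesssim\mu$. By (\ref{LS1}), $G(y)=\gamma_0+\frac12\tilde w_0\Lambda(y)+O(\Lambda^{5/3})$ at regular points. This proves (\ref{slow}).

{\it Iteration.} Start from the bounded good point, and increase $t$ as long as $t\le\ell-5$ and $\Lambda(t)\ge m(\ell)^{3/4}$. At each step $\Lambda(t+1)\ge\Lambda(t)[1-O(\Lambda(t)^{1/3})]$. For $t_0$ large, (\ref{decay}) then shows that $t+1$ is good and that $\Lambda^{-1/3}$ grows by $O(1)$. When we stop, $L^{-3}\lesssim\Lambda(t)\lesssim m(\ell)^{3/4}$.
\end{proof}

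\subsection{The lower bound}

Choose $y\in[0,\ell]$ to maximize $e^{y/12}\,\Pr(|D-y|\le0.05)$, and now let $\mu$ denote this probability. Maximality gives $m(y)+\Lambda(y-3)\lesssim\mu$ and $m(\ell)\lesssim\mu e^{(y-\ell)/12}$. By Lemma \ref{tail} and (\ref{decay}),
\[
\ell-y\lesssim\ln L,\qquad L^{-4}\lesssim\mu\lesssim L^{-3}.
\]
We will show that $e-e_0\gtrsim\mu^3$. Errors that are exponentially small in $L$ can be dropped.

We first show that the mass near $y$ is not concentrated at one point. Apply (\ref{LS1}) at points on both sides of $y$ where $|\br|\lesssim\mu^2$. This gives $\Pr(||K|-y|\le0.1)\gtrsim\mu$. By (\ref{two}), $r^a_0\gtrsim\mu^2$ on $I=[y-0.5,y-0.2]$. So (\ref{LS2}) gives $\int_I|r^b|\gtrsim\mu^2$. By (\ref{soft}) this integral is also $\lesssim\mu\,\Pr(y-2.2\le D\le y-0.2)$. Hence
\begin{equation}
\Pr(y-2.2\le D\le y-0.2)\gtrsim\mu .
\label{nonc}
\end{equation}

We next expand the energy to third order. Let $\chi$ be a smooth step from $0$ to $1$, strictly increasing on $[-3,3]$ and constant outside, with $\chi(x)+\chi(-x)=1$. Put
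\[
v_j(x_1,\dots,x_j)=\sum_i\chi(x_i)p_i,\qquad p_i=e^{-x_i}\Big/\sum_le^{-x_l}.
\]
Average the first form of (\ref{id}) over shifts of $y$ with weight $\chi'$. Write $k=|K_1|$ and $u=|\hat U_1|$. The mean of $\sgn(K_1)\bt_1$ over the relative sign is $1-e^{-k}/(e^{-k}+e^{-u})+O(e^{-k-u})$, and similarly for $\hat U_1$. In this fraction $e^{-u}$ may be replaced by $\sum_{i\ge2}e^{-|K_i|}$, with error $O(e^{-k})$. Up to exponentially small terms we get
\begin{equation}
-2e=\sum_\theta\E\Big[v_1(k-\theta)-v_1(u-\theta)+v_2(k-\theta,u-\theta)-\tfrac13v_6(|K_1|-\theta,\dots,|K_6|-\theta)\Big].
\label{smooth}
\end{equation}

For independent $X_i$ we have $\E v_j(X)=\int{\cal D}_j(x)\prod_i\Pr(X_i>x_i)\,dx$, where
\[
{\cal D}_j=\partial_1\cdots\partial_jv_j=(j-1)!\,\prod_lp_l\;\sum_i\big[\chi'(x_i)+\chi(x_i)(jp_i-1)\big].
\]
The last sum vanishes when all the $x_i$ lie on one side of $[-3,3]$, so ${\cal D}_j=O(e^{-\max|x_i|})$. Integrating out a variable turns ${\cal D}_j$ into ${\cal D}_{j-1}$. The kernels ${\cal D}_1$ and ${\cal D}_2$ are even.

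Let $\sigma(x)=\ba(y+x)-\ba^*$. We may take $\sigma(x)$ and $\Lambda(y+x)$ constant outside $|x|\le L/3$, at an exponentially small cost. Then $|\sigma(x)|\lesssim\mu e^{|x|/6}$. By (\ref{LS1}) and (\ref{flux}),
\[
\sigma(x)=\tfrac12\Lambda(y+x)(w,-w)+\sigma^\perp(x),\qquad\int|\sigma^\perp(x)|e^{-|x|/2}dx\lesssim\mu^2 .
\]
Expand (\ref{smooth}) in powers of $\sigma$. The constant term is $V_0$. The linear term vanishes because $\ba^*$ is a solution, and the terms of degree four or more are $O(\mu^4)$. The quadratic term is
\[
\int{\cal D}_2(x)\,\langle P\sigma(x_1),(1-NP)\sigma(x_2)\rangle\,dx .
\]
This form is symmetric and vanishes on $(w,-w)$, so it is also $O(\mu^4)$. In the cubic term $\sigma^\perp$ contributes $O(\mu^4)$. The two families of thresholds move in opposite directions, and we are left with
\begin{equation}
2(e-e_0)=\frac56\sum_n\gamma_n^3\tilde w_n^3\int[{\cal D}_3(x)-{\cal D}_3(-x)]\prod_{i=1}^3\Lambda(y+x_i)\,dx+O(\mu^4).
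\label{cubic}
\end{equation}

This integral has a sign. Let $Z=\sum_{i,j\le3}e^{x_i-x_j}$. Then
\[
v_3(x)+v_3(-x)=1-\sum_i\chi(x_i)\partial_i\ln Z,\qquad Z-1=\prod_{i<j}2\cosh\frac{x_i-x_j}2 .
\]
So $\ln(Z-1)$ is a sum of functions of two variables. It follows that ${\cal D}_3(x)-{\cal D}_3(-x)=\partial_1\partial_2\partial_3{\cal K}$, with
\[
{\cal K}=-\sum_i\chi(x_i)\partial_i\ln\frac Z{Z-1}=\frac2{Z(Z-1)}\sum_{i<j}[\chi(x_i)-\chi(x_j)]\sinh(x_i-x_j)\ge0 .
\]
This kernel and its derivatives decay exponentially. Integrating by parts, the integral in (\ref{cubic}) becomes that of ${\cal K}$ against three copies of the positive measure $-d\Lambda(y+x)$. Near $x=0$ this measure dominates the law of $D-y$. Moreover ${\cal K}\gtrsim1$ when $|x_1|,|x_2|\le0.05$ and $-2.2\le x_3\le-0.2$. By (\ref{nonc}) the integral is $\gtrsim\mu^3$. Hence $e-e_0\gtrsim\mu^3\gtrsim L^{-12}$, and Theorem \ref{t3} is proved.

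\section{Discussion}

The mean-field character of the plaquette approximation does not rule out a power-law specific heat. What limits it is the cancellation between the plaquette and bond terms, which leaves only the effect of three nearly equal fields. In integrated form, the specific heat is at most of order $T^2$ for bounded integer couplings, and it is of order $T^{11}$ at the critical concentration.

Our results do not contradict the activated law found in Ref.~\cite{RLMR} for undiluted $\pm1$ couplings. They concern the paramagnetic solution, as that law does. This solution was later found to be unstable to symmetry-breaking fields at low temperature on the square lattice \cite{LMRR}. The Hamiltonian of appendix \ref{real} gives it a meaning regardless of that instability.

Theorem \ref{t2} shows that no bound uniform in the coupling law can improve the exponent $3$ while keeping the factor $\rho^2$. We have not shown that a single integer law attains this exponent as $T\to0$. Heuristically, a potential $V$ that is flat to order $2j$ should give the exponent $6j/(2j-3)$, which decreases from $12$ to $3$. We have not constructed laws with $j>2$.

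Finally, the cancellation behind Theorem \ref{t1} uses the fact that no region contains a spin together with all its bonds. We expect it to fail for larger regions. A correct zero-temperature entropy probably requires such regions, and with them the convolutions that the paramagnetic plaquette equations avoid.

\appendix

\section{The Zero-Temperature Equations}
\label{zero}

We prove Lemma \ref{crit}. Throughout $0.8\le p\le0.85$, so $c\le0.425$ and $q+c\le0.6$.

\subsection{Reduction to two variables}

Given $a_0=a\in[0,1]$, the equations $a_n=(qa_n+ca_{n-1}+ca_{n+1})^5$ for $n\ge1$ define a contraction on sequences with values in $[0,0.04]$. Its constant is below $0.21$ in $\ell^1$ and in $\ell^\infty$. The solution is smooth in $a$ and decays doubly exponentially. The contraction also gives the second estimate of (i).

Iterating from zero shows that
\[
a_1={\cal A}(a)=x^5\Big(1+\sum_{k\ge1}\alpha_kx^{4k}\Big),\qquad x=ca,\qquad\alpha_k\ge0 .
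\]
Even at $x=3/4$ the iteration preserves the bounds $a_1\le0.4$ and $a_n\le10^{-3}$ for $n\ge2$. Hence
\begin{equation}
\sum_{k\ge1}\alpha_k(3/4)^{4k}<0.7 .
\label{maj}
\end{equation}

The function $V$ is convex in the variables $a_n,b_n\le0.04$ with $n\ge1$, because $\frac15(0.04)^{-4/5}>1$. So it is minimized by the sequences just constructed. Call the minimum $\bar V(a,b)$. Its gradient is
\[
2\big(\eta(a)+c(a+b)-p,\;\eta(b)+c(a+b)-p\big),\qquad\eta(a)=a^{1/5}-(1-c)a-c{\cal A}(a).
\]
The function $\eta$ is strictly concave, with $\eta(1)>\eta(0)=0$ and a maximum at $a_c<0.27$. For $\eta(1)\le u\le\eta(a_c)$ let $b(u)\le a(u)$ be the two roots of $\eta=u$, and put
\[
\Gamma(u)=u+c[a(u)+b(u)]-p .
\]
The critical points of $\bar V$ with $a>b$ correspond to the zeros of $\Gamma$ below $\eta(a_c)$. The equation for $a_1$ gives $\eta({\cal A}(1))=\eta(1)$, and hence $\Gamma(\eta(1))=0$.

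If ${\cal A}$ is dropped, then $a_c=[5(1-c)]^{-5/4}$, and $\Gamma(\eta(a_c))$ exceeds $0.010$ at $p=0.8$ and is below $-0.008$ at $p=0.85$. On $(0,0.3]$ we have $c{\cal A}<2\cdot10^{-5}$, $c{\cal A}'<3\cdot10^{-4}$ and $|\eta''|>1$. So restoring ${\cal A}$ changes these values by less than $10^{-3}$. We define $p_c$ as a zero of $\Gamma(\eta(a_c))$. Numerically $p_c\approx0.83$.

\subsection{Concavity of $\Gamma$}

Let $\varrho=|\eta''|^{-2/3}$ and $E=\eta'^2\varrho$. Then $a''(u)=-E(a)^{-3/2}$ and $b''(u)=E(b)^{-3/2}$. On each branch,
\[
\frac{dE}{du}=\eta'\varrho'-2\varrho^{-1/2},\qquad\frac{d^2E}{du^2}=\varrho'' .
\]
The two branches have the same $E$ and $dE/du$ at $u=\eta(a_c)$. So $\Gamma$ is strictly concave if $\varrho''(a)<\varrho''(b)$ whenever $b<a_c<a\le1$.

We have $\varrho\propto a^{6/5}(1+\zeta)^{-2/3}$, where $\zeta=\frac{25}4ca^{9/5}{\cal A}''$. This is a series with non-negative coefficients and exponents at least $24/5$. With $\zeta_j=(a\partial_a)^j\zeta/(1+\zeta)$,
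\begin{gather*}
\varrho''\propto a^{-4/5}(1+\zeta)^{-2/3}\big(\tfrac9{25}-Y\big),\qquad Y=\tfrac75\zeta_1+\zeta_2-\tfrac53\zeta_1^2,\\
aY'=\big(\tfrac75-\tfrac{10}3\zeta_1\big)(\zeta_2-\zeta_1^2)+\zeta_3-\zeta_1\zeta_2 .
\end{gather*}
By (\ref{maj}), $\zeta(1)\le\frac{25}4c^6(20+0.7\cdot72\cdot0.104)<1$. The Cauchy-Schwarz inequality then gives $\zeta_1^2\le\zeta_2/2$, so $\zeta_1$ is increasing. While $\zeta_1\le0.4$, $Y$ is increasing. Once $\zeta_1\ge0.4$, we have $Y\ge0.56>9/25$. For $a\le0.3$, (\ref{maj}) gives $Y\le\frac{25}4c^6a^{24/5}\cdot600<0.07$.

Thus $\varrho''$ is positive and strictly decreasing on an initial interval that contains $a_c$, and it is non-positive afterwards. This proves that $\Gamma$ is strictly concave.

\subsection{The minimum at $p_c$}

At $p=p_c$ the function $\Gamma$ vanishes at both ends of its domain. So it is positive in between and has non-zero slope at both ends. On the diagonal, $\eta(a)+pa-p$ is concave, negative at $0$ and positive at $1$, so $a_c$ is its only zero. The only interior critical point of $\bar V$ is therefore $(a_c,a_c)$. It defines $\ba^*$.

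The minimum of $\bar V$ on $[0,1]^2$ is not on the side $b=0$, where $\partial_b\bar V<0$. On the side $a=1$, the derivative $\partial_b\bar V$ is concave, negative at $b=0$ and positive at $b=1$. So the only candidate there is the critical point $b={\cal A}(1)$. Its Hessian determinant is $4\eta'(1)\eta'(b)\Gamma'<0$, so it is not a minimum. By symmetry $(a_c,a_c)$ is the unique minimum.

Write $a,b=a_c+\xi\pm\delta$ and evaluate the derivatives of $\eta$ at $a_c$. Then
\begin{gather*}
\bar V-\bar V(a_c,a_c)=2p\xi^2+2\eta''\xi\delta^2+\tfrac16\eta'''\delta^4+o(\xi^2+\delta^4),\\
\Gamma'(\eta(a_c))=1-\frac{p\eta'''}{3\eta''^2}<0 .
\end{gather*}
By the second line, the form in $(\xi,\delta^2)$ is positive definite. This proves (i).

To prove (ii), eliminate the components $n\ge1$ from the linearized equations. Up to a positive factor, $1-NP_+$ reduces to the number $\eta'(a_c)=0$ and $1-NP_-$ to $\eta'(a_c)+p\ne0$. The null vector is $w_n\propto da_n/da_0>0$.

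\section{Realizability}
\label{real}

Take connected $z$-regular graphs with $n$ vertices and girth tending to infinity. Put spins $\tau_f=\pm1$ on the edges, with product $1$ at each vertex, and energy $-\sum_fJ_f\tau_f$. We show that the mean energy per edge converges to $e(T)$ for every $T>0$.

Soften each constraint to the weight $(1+\vartheta\prod\tau)/2$, with $0<\vartheta<1$. This multiplies the product in (\ref{rde}) by $\vartheta$. The messages are then bounded, and by (\ref{contr}) the tree recursion contracts the supremum norm by a factor $\vartheta$. Boundary conditions are thus forgotten, and the energy converges to its value $e_\vartheta(T)$ on the tree. The messages satisfy $\E|U|\le5ML$. By the uniqueness in Lemma \ref{thermo}, $e_\vartheta\to e$ as $\vartheta\to1$, and $e$ is continuous.

It remains to compare the partition functions. Fix $r$ and choose a maximal set of centres at mutual distance greater than $2r$. For large girth there are at most $n2^{-r}$ centres. An even set $X$ of violated constraints can be repaired by flipping at most $2r|X|+(4r+1)n2^{-r}$ edges, chosen as a function of $X$. To do so, move each defect to its nearest centre, and then pair the remaining defects along a spanning tree of the centres. With $\varepsilon=(1-\vartheta)/2$ this gives
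\[
(1-\varepsilon)^n\le Z_\vartheta/Z_1\le\big(1+\varepsilon e^{2rML}\big)^ne^{(4r+1)MLn2^{-r}} .
\]
Let $n\to\infty$, then $\vartheta\to1$, then $r\to\infty$. We find that $\E\ln[Z_1(\beta)/Z_1(0)]$ per edge converges to $-\int_0^\beta e\,d\beta'$, where $\beta=1/T$. Convexity in $\beta$ gives the convergence of the energies.

\end{document}
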